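# Logarithmic collapse of SMC genealogies under randomised roundings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the usual strong mixing conditions, sequential Monte Carlo (SMC) with $N$ particles and any randomised rounding has been expected to have a Kingman genealogy on a time scale of order $N$. We construct a model and a rounding for which all $N$ particles share an ancestor within order $\log N$ generations. The rounding sees only the current weights and is followed by a uniform shuffle. For suitable horizons and a fixed sample size, no time change gives a Kingman limit. For conditional SMC with its reference drawn from the target, the same example gives order $(\log N)^2$. We prove that both orders are the smallest possible under these conditions. The example uses a specially designed, non-smooth potential that depends on the parent's state. If the potentials depend only on the current state, every rounding needs at least order $N$ generations.

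## 1 Notation

Time runs forwards from $0$ to $T$. The model has initial law $\mu$, transition densities $q_t$ and potentials $g_0(x)$, $g_t(x,x')$. The smoothing distribution is $Z^{-1}\mu g_0\prod_{t=1}^Tq_tg_t$. Throughout we assume the conditions of Koskela et al. (2018, Lemma 3): for constants $a\ge1\ge\varepsilon>0$ and a probability density $h$,

$$1/a\le g_t\le a,\qquad \varepsilon h(x')\le q_t(x,x')\le h(x')/\varepsilon. \tag{1}$$

Particle $i$ of generation $t$ has state $X_t^{(i)}$, parent $a_{t-1}^{(i)}$ and $\nu_t^{(i)}$ offspring. Given their parents, the states are drawn independently from $q_t$. Write

$$g_t^{(i)}=g_t\big(X_{t-1}^{(a_{t-1}^{(i)})},X_t^{(i)}\big),\qquad \bar g_t=\frac1N\sum_ig_t^{(i)},\qquad w_t^{(i)}=\frac{g_t^{(i)}}{N\bar g_t},\qquad \hat Z=\prod_{t=0}^T\bar g_t .$$

**Definition 1.** A *rounding scheme* is a Markov kernel $R(w,\cdot)$ which maps each weight vector $w$ to offspring counts satisfying

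$$\sum_i\nu_i=N,\qquad \nu_i\in\{\lfloor Nw_i\rfloor,\lfloor Nw_i\rfloor+1\},\qquad \mathbb E[\nu_i]=Nw_i .$$

The offspring are then given their indices by a fresh uniform permutation.

Such a scheme has no memory, and is shown neither states nor ancestry. It satisfies the standing assumption of Koskela et al. (2018), that parental indices are uniform given the counts. No particle has more than $\kappa:=\lfloor a^2\rfloor+1$ offspring.

Let $\mathbb P$ be the law of this standard algorithm, and $\tilde{\mathbb P}$ that of conditional SMC (Andrieu et al., 2010; Chopin and Singh, 2015). In the latter, the reference trajectory is drawn from the smoothing distribution, and the immortal particle starts at a uniform index. When it has index $j$, the counts are drawn from $\nu_jR(w,\cdot)/(Nw_j)$. A uniformly chosen child of $j$ then becomes immortal and takes the next reference state.

Relative to $\mathbb P$, a system with immortal line $j_{0:T}$ has density

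$$\frac1{NZ}\prod_{t\le T}g_t^{(j_t)}\prod_{t<T}\frac1{Nw_t^{(j_t)}}=\frac{\hat Z}Z\,w_T^{(j_T)}.$$

Summing over $j_T$ gives the familiar identity

$$d\tilde{\mathbb P}/d\mathbb P=\hat Z/Z. \tag{2}$$

Let $\mathcal G_t$ contain the history up to and including $\nu_t$, and let $\mathcal H_{t+1}$ also contain the ensuing permutation. Let $\mathcal T_n$ be the number of generations back to the most recent common ancestor of $n$ distinct terminal particles, chosen uniformly. It is infinite if there is no such ancestor. Constants $c,C>0$ may vary between lines, and depend only on $a$ and $\varepsilon$.

## 2 Summary of earlier work and results

Koskela et al. (2018) study Kingman limits for multinomial resampling. Brown (2020) treats conditional SMC, and replaces their assumptions by a comparison of the third and second factorial moments of the counts. Section 6 of those notes shows that every rounding has a pair merger rate $c_N(t)=\sum_i(\nu_t^{(i)})_2/(N)_2$ no larger in mean than the multinomial one. It then checks the moment condition for a general rounding. The resulting Kingman limit, for any rounding and for potentials that may depend on the parent, is stated in Brown et al. (2021, Section 4.1).

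The moment condition does hold under (1), since $(\nu)_3\le(\kappa-2)(\nu)_2$. However, Rubenthaler (2023) showed that the transition formula behind these arguments can fail. Koskela et al. (2024) recover the Kingman limit on a different clock under further assumptions. They verify these for particular schemes, with potentials that depend on the current state only. This leaves open whether a general rounding also just needs a different clock.

We show that it does not (Theorem 3), and find exactly how fast a general rounding can make the genealogy collapse.

| Potentials depend on | Standard SMC | Conditional SMC |
|---|---|---|
| current state only | at least $N$ | at least $N$ |
| parent and current state | $\log N$ | $(\log N)^2$ |

Table 1: Smallest order of the coalescence time over all models satisfying (1) and all rounding schemes. The lower bounds hold already for two particles (Theorem 1). The second row is attained by the whole population (Theorem 2).

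The mechanism is as follows. A potential that depends on the parent can reveal which particles had offspring. The rounding decisions can then pass order $N$ bits to the next generation while keeping every marginal exact. This suffices to follow $N/\log N$ families and to round the members of each together. One family takes over in order $\log N$ generations.

In conditional SMC that family must contain the immortal line, which happens once in about $\log N$ attempts. Theorem 1(b) shows that no other use of the bits does better.

Two ideas in the construction are borrowed. Sending a message through random linear equations is in the spirit of wet paper codes (Fridrich et al., 2005). The advantage of a family with less variable fitness goes back to Gillespie (1973). The examples read the weights exactly and are designed for the purpose. They do not suggest that systematic resampling, or any other scheme in use, behaves in this way.

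## 3 Lower bounds

### 3.1 The conditional SMC law

Let $M_t^{(i)}$ be the total terminal weight of the descendants of particle $i$ of generation $t$. Thus $\sum_iM_t^{(i)}=1$. Define

$$\beta_T=1,\qquad \beta_t(x)=\int q_{t+1}(x,x')g_{t+1}(x,x')\beta_{t+1}(x')\,dx'.$$

By (1), $\sup\beta_t/\inf\beta_t\le\rho:=a^2/\varepsilon^2$. Unbiasedness and backward induction give, for $t<T$,

$$\mathbb E\big[\bar g_{t+1}\cdots\bar g_T\,M_t^{(i)}\,\big|\,\mathcal H_{t+1}\big]=\nu_t^{(i)}\beta_t(X_t^{(i)})/N .$$

Let $B_t$ be the sum over $i$ of the right-hand side. By (2), on both $\mathcal G_t$ and $\mathcal H_{t+1}$,

$$d\tilde{\mathbb P}/d\mathbb P=\bar g_0\cdots\bar g_t\,B_t/Z. \tag{3}$$

We use three consequences, for $1\le t<T$.

- **(P1)** $\tilde{\mathbb E}[M_t^{(i)}\mid\mathcal G_t]=\nu_t^{(i)}\beta_t(X_t^{(i)})/(NB_t)\le\kappa\rho/N$.
- **(P2)** The conditional density of one step is $\bar g_tB_t/B_{t-1}\le a^2\rho$. Indeed it has mean one, and its values differ by a factor of at most $a^2\rho$.
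- **(P3)** Under $\tilde{\mathbb P}$, the law of $M_t^{(1:N)}$ given $\mathcal G_t$ depends only on $(X_t^{(1:N)},\nu_t^{(1:N)})$. This holds for the entire future under $\mathbb P$, and the remaining factors of $\hat Z$ involve only $X_t^{(1:N)}$ and the future.

### 3.2 Siblings

Write $i\sim j$ if $i\neq j$ have the same parent. The future can learn who is whose sibling only through the states and counts. The next lemma says that this is too little for many siblings to prosper together.

**Lemma 1.** *For $1\le t<T$,*

$$\tilde{\mathbb E}\sum_{i\sim j}M_t^{(i)}\log\big(1+NM_t^{(j)}\big)\le C .$$

*Proof.* Using (P3), define

$$Q_{ij}(x,\nu)=\frac N{\kappa\rho}\,\tilde{\mathbb E}\big[M_t^{(i)}M_t^{(j)}\,\big|\,X_t=x,\ \nu_t=\nu\big].$$

By starting the system from $(x,\nu)$, this is defined for all states $x$ and all counts $\nu$ that are bounded by $\kappa$ and sum to $N$. There are at most $4^N$ such $\nu$. By (P1), $\sum_jQ_{ij}\le1$.

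Also by (P1), the measure $\frac N{\kappa\rho}M_t^{(i)}\,d\tilde{\mathbb P}(\cdot\mid\mathcal G_t)$ has mass at most one. Put the missing mass at $M_t^{(j)}=0$ and apply Jensen's inequality:

$$\tilde{\mathbb E}\big[M_t^{(i)}\log(1+NM_t^{(j)})\,\big|\,\mathcal G_t\big]\le\frac{\kappa\rho}N\log\big(1+NQ_{ij}(X_t,\nu_t)\big). \tag{4}$$

Condition on $\mathcal G_{t-1}$. List the offspring by parent, and let $\varpi$ be the permutation that gives them their indices. Fix distinct $k,l\le\kappa$. Pairing the $k$th and $l$th children of each parent that has both gives $n\le N/2$ disjoint pairs $(u_r,v_r)$ in the list. Set

$$\Pi(\nu)=\prod_{r=1}^n\big(1+NQ_{\varpi(u_r),\varpi(v_r)}(X_t,\nu)\big).$$

For fixed $X_t$ and $\nu$, the average of $\Pi(\nu)$ over all permutations is at most

$$\frac1{(N)_{2n}}\Big(\sum_{i,j}(1+NQ_{ij})\Big)^n\le\frac{(2N^2)^n}{(N)_{2n}}\le(2e)^N .$$

By (1) and (P2), the conditional law of $(\varpi,X_t)$ under $\tilde{\mathbb P}$ has density at most $a^2\rho\,\varepsilon^{-N}$ with respect to $\text{Uniform}\otimes h^{\otimes N}$. Bounding $\Pi(\nu_t)$ by $\sum_\nu\Pi(\nu)$ gives

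$$\tilde{\mathbb E}[\Pi(\nu_t)\mid\mathcal G_{t-1}]\le a^2\rho\,(8e/\varepsilon)^N .$$

Hence $\tilde{\mathbb E}\log\Pi(\nu_t)\le CN$. Each ordered pair of siblings arises from exactly one $(k,l)$. Sum over $(k,l)$ and use (4). □

### 3.3 Coalescence times

**Theorem 1.** *Assume (1). For every rounding scheme, every $N\ge2$ and $1\le r\le T$:*

*(a) $\mathbb P(\mathcal T_2\le r)\le(\kappa^r-1)/(N-1)$;*

*(b) $\tilde{\mathbb P}(\mathcal T_2\le r)\le Cr/(\log N)^2$;*

*(c) if the potentials depend only on the current state, both probabilities are at most $Cr/N$.*

*Proof.* (a) A particle has at most $\kappa^r$ descendants $r$ generations later.

(b) Take $x_1,\dots,x_k>0$ with $k\le\kappa$ and sum $x$. Put $\lambda_j=\log(1+x_j)$ and $\Delta_j=\log(1+x)-\lambda_j$, so that $0\le\Delta_j\le\log(x/x_j)$. For $y\ge1$ we have $\log y\le y-1$ and $(\log y)^2\le y$. Therefore $x_j\Delta_j\le\sum_{i\ne j}x_i$ and $x_j\Delta_j^2\le x$, and

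$$x\log^2(1+x)-\sum_jx_j\lambda_j^2=\sum_jx_j(2\lambda_j\Delta_j+\Delta_j^2)\le2\sum_{i\ne j}x_i\lambda_j+\kappa x .$$

Define

$$\Phi_t=\sum_iM_t^{(i)}\log^2\big(1+NM_t^{(i)}\big).$$

The mass of a parent is the sum of the masses of its children. Applying the inequality to the nonzero values $NM_t^{(j)}$ within each set of siblings gives

$$\Phi_{t-1}\le\Phi_t+2\sum_{i\sim j}M_t^{(i)}\log\big(1+NM_t^{(j)}\big)+\kappa .$$

Since $M_{T-1}^{(i)}\le\kappa a^2/N$, we have $\Phi_{T-1}\le C$. Lemma 1 now yields $\tilde{\mathbb E}\,\Phi_{T-r}\le Cr$.

Every terminal weight is at least $1/(a^2N)$. Separating the masses below and above $N^{-1/2}$,

$$\tilde{\mathbb P}(\mathcal T_2\le r)\le a^4\,\tilde{\mathbb E}\sum_i\big(M_{T-r}^{(i)}\big)^2\le a^4\Big(N^{-1/2}+\frac{4\,\tilde{\mathbb E}\,\Phi_{T-r}}{(\log N)^2}\Big)\le\frac{Cr}{(\log N)^2}.$$

(c) Koskela et al. (2024) condition on all the states. We condition on all the counts as well. The weights and $\hat Z$ are functions of the states. So under either law the vectors $a_t^{(1:N)}$ are conditionally independent, with probabilities proportional to $\prod_jq_{t+1}\big(X_t^{(a_t^{(j)})},X_{t+1}^{(j)}\big)$ over the valid assignments.

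Exchanging the parents of two particles changes this product by a factor of at most $\varepsilon^{-4}$. Hence, for $j,l\ne i$, the event $i\sim j$ is at most $\varepsilon^{-4}$ times as likely as $i\sim l$. Averaging over $l$ bounds its probability by $\varepsilon^{-4}(\kappa-1)/(N-1)$. The indices of the two lineages in generation $t+1$ depend only on later assignments, so a union bound over $r$ generations finishes the proof. □

## 4 A rounding that passes on its ancestry

### 4.1 The models

All states are drawn independently and uniformly from $[0,1]$, and $g_0\equiv1$. Fix Borel functions of the state, called its *attributes*, which are independent under the uniform law:

- a *size* $\omega$, equal to $1/8$ (*light*) with probability $100/101$ and to $177/2$ (*heavy*) otherwise, so that $\mathbb E[\omega]=1$;
- two fair signs $b$ and $s$;
- a *name*, which is an infinite sequence of fair bits;
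- a *code* $(u_{-1},u_0,u_1,\dots)$ of fair bits, regarded as elements of $\mathbb F_2$.

There is a perfect subset of $[0,1]$ that is algebraically independent over $\mathbb Q$ (Mycielski, 1964). Let $\phi(x,x')$ be a Borel injection into this set of the list consisting of all attributes of $x$ and all attributes of $x'$ except $s$. With $\theta=10^{-4}$, put for $t\ge1$

$$g_t(x,x')=f(x)\{\omega(x')+\theta\,s(x')\,\phi(x,x')\}.$$

In **Model I**, $f=1+\theta b$. In **Model II**, we replace $b$ by the constant $1$ and take $f\equiv1$. Neither model depends on $N$ or $T$. Both satisfy (1) with $a=100$ and $\varepsilon=1$. In both, $Z=1$ and $\beta_t=f$ for $t<T$.

**Lemma 2.** *Among configurations in which the $N$ pairs (attributes of parent, attributes of child) are not all equal, the normalised weights determine all the pairs.*

*Proof.* Regard the values of $\phi$ as indeterminates. Each pair then gives a polynomial of degree one over $\mathbb Q$, and different pairs give non-proportional polynomials.

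Suppose that $(P_i)$ and $(P_i')$ give the same weights, and choose $j$ with $P_j\ne P_1$. By algebraic independence, $P_1P_j'=P_1'P_j$ as polynomials. Unique factorisation forces $P_1=P_1'$. The normalising constants therefore agree, and so $P_i=P_i'$ for all $i$. □

We call the resulting weight vectors *legible*. An injective Borel map between standard Borel spaces has a Borel image and a Borel inverse, so the pairs can be read measurably. For $t\ge1$, the vector $w_t$ is almost surely legible.

### 4.2 The resampling step

We use the SSP rounding of Srinivasan (2001), as described by Gerber et al. (2019, Section 3.4.3). For $p\in\mathbb R_+^N$ with integer sum, $\mathrm{SSP}(p)$ has mean $p$ and the same sum, and its $i$th entry lies in $\{\lfloor p_i\rfloor,\lfloor p_i\rfloor+1\}$. Its entries are negatively associated. In particular, their covariances are non-positive. Also, the probability that given entries all vanish is at most the product of the individual probabilities.

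Take $N$ large, and set

$$\lambda=\tfrac{100}{808}\,\mathbb E[bf],\quad \gamma=\tfrac{\lambda^2}{2048},\quad L=\Big\lceil\tfrac{3\log N}\gamma\Big\rceil,\quad K=\Big\lfloor\tfrac N{2400\log_2N}\Big\rfloor,\quad m=\Big\lfloor\tfrac N{50}\Big\rfloor .$$

Here $\mathbb E[bf]$ is $\theta$ in Model I and $1$ in Model II. A *prefix* is the first $\lceil10\log_2N\rceil$ bits of a name. Let $f_i$ be the value of $f$ at the **parent** of particle $i$. The *value* of a set $A$ of particles is $V(A)=\sum_{i\in A}f_i$, which lies between $(1-\theta)|A|$ and $(1+\theta)|A|$.

The scheme maintains a *record*, consisting of a clock $k\in\{0,\dots,2L-1\}$ and labels $\ell_i\in\{0,\dots,K\}$. Particles with the same label form a *class*. To *play a game* among some classes means giving class $j$ the *stake*

$$\zeta=\tfrac14\Big(\xi_j-\sum_l\pi_l\xi_l\Big), \tag{5}$$

where the $\xi_l$ are independent fair signs and $\pi_l$ is the share of class $l$ in the total value of the players. Writing $\zeta_i$ for the stake of particle $i$, we have $|\zeta_i|\le1/2$, $\mathbb E[\zeta_i]=0$, and $\sum f_i\zeta_i=0$ over the players. A class with $\pi_j\le1/2$ has $\mathbb E[\zeta^2]\ge1/64$.

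---

**Algorithm 1** Rounding with a hidden record

**Require:** weights $w$. Put $y=Nw$. If $w$ is not legible, return $\mathrm{SSP}(y)$. Otherwise read off all attributes, and hence $\bar g$.

1. **Read.** Solve over $\mathbb F_2$ the equations $u_0+\sum_{j=1}^mu_jz_j=z_0$, one for each light parent. If the solution is unique and $z_{1:m}$ is a message of the form in Step 4, decode the previous record. Advance its clock by one modulo $2L$, and give each particle its parent's label. Otherwise set $k=0$.

2. **Relabel.**
   - If $k=0$, give particles $1,\dots,K$ the labels $1,\dots,K$, and all others the label $0$.
   - If $0<k<L$ and more than $2K$ particles have nonzero labels, set all labels to $0$.
   - If $k=L$, give label $1$ to the nonzero class of greatest value, if there is one, breaking ties by label. Give all other particles label $0$.

3. **Stake.** Draw fair signs $\xi_0,\dots,\xi_K$.
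   - If $k<L$, the nonzero classes play (5), and class $0$ has stake $0$.
   - If $k\ge L$ in Model I, class $1$ has stake $0$ and class $0$ has stake $\xi_0/2$.
   - If $k\ge L$ in Model II, classes $0$ and $1$ play (5).

4. **Write.** For $\alpha\in\mathbb F_2$, form a message $z(\alpha)\in\mathbb F_2^m$, padded or truncated as necessary. It starts with $\alpha$ and $k$.
   - If $k<L$, it then lists the prefix and label of each particle with nonzero label.
   - If $k\ge L$, it then lists the labels of the heavy particles in order of their names.

   With $\alpha_i=u_{-1}^{(i)}+\ell_i \bmod 2$, give each light particle the *colour*
   $$\chi^{(i)}=\Big(\alpha_i,\ u_0^{(i)}+\sum_{j=1}^mu_j^{(i)}z_j(\alpha_i)\Big)\in\mathbb F_2^2 .$$

5. **Round.** Draw a uniform *key* $\chi\in\mathbb F_2^2$. With $H$ the number of heavy particles, put
   $$p_i=4y_i(1+\zeta_ib_i)\,\mathbb I_{\{\chi^{(i)}=\chi\}}\ \ (i\text{ light}),\qquad D=\sum_{i\text{ light}}(p_i-y_i),\qquad p_i=y_i-\frac DH\ \ (i\text{ heavy}).$$
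   Return $\mathrm{SSP}(p)$ if the generation is regular, and $\mathrm{SSP}(y)$ otherwise.

---

A generation is *regular* if all of the following hold:

- $|\bar g-1|\le2\theta$ and $N/102\le H\le N/100$;
- the prefixes are distinct;
- $|D|\le H/4$ for every possible value of $\xi$ and $\chi$.

Regularity is a property of $w$ alone. In a regular generation each list in Step 4 takes at most $N/100$ bits, so the message is not truncated.

**Lemma 3.** *Algorithm 1 is a rounding scheme.*

*Proof.* Only regular generations need checking. There, light particles have $y_i\in[0.124,0.126]$ and hence $p_i\in[0,1)$. Heavy particles have $y_i\in[88.4,88.6]$ and hence $p_i\in(88,89)$. So $\lfloor p_i\rfloor=\lfloor y_i\rfloor$, and clearly $\sum_ip_i=N$.

The key is uniform and independent of the stakes, which have mean zero. Thus $\mathbb E[p_i\mid w]=y_i$ for light $i$. It follows that $\mathbb E[D\mid w]=0$, and so the same identity holds for heavy $i$. □

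**Remark 1.** The scheme becomes invariant under permutations if we permute its input uniformly and undo the permutation afterwards. This only reindexes each generation, so the joint law of $\hat Z$ and the genealogy is unchanged.

### 4.3 One generation

Fix $t\ge1$. The record after Step 2 depends only on the attributes of the parents and on the assignment, so it is $\mathcal H_t$-measurable. Given $\mathcal H_t$, the stakes and key are independent of the new states.

Condition on $\mathcal H_t,\xi,\chi$, and then on the sizes and names of generation $t$. Both messages are now fixed, and the other attributes are independent across particles. Each colour is uniform and independent of $(b_i,s_i)$. Terms involving $\phi$ have mean zero, because of the factor $s_i$.

The sums below have bounded terms that are independent under this conditioning. The conditional mean of each term depends on the new generation only through that particle's size. Treating the two levels of conditioning in turn, such a sum over a set $A$ has variance at most $C|A|$. It also obeys Hoeffding's inequality up to constants.

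**Lemma 4.** *Given $\mathcal H_t$, with probability at least $1-CN^{-8}$, generation $t$ is regular and Step 1 of generation $t+1$ recovers its record.*

*Proof.* The conditions on $\bar g$ and $H$ fail with probability at most $Ce^{-cN}$. Two prefixes coincide with probability at most $N^{-8}$. Next,

$$\bar gD=\sum_{i\text{ light}}g^{(i)}\big\{4(1+\zeta_ib_i)\mathbb I_{\{\chi^{(i)}=\chi\}}-1\big\}$$

has mean $\frac{100}{808}\mathbb E[b]\sum_if_i\zeta_i$ given $\mathcal H_t,\xi,\chi$. This is zero, since $\mathbb E[b]=0$ in Model I and the sum vanishes in Model II. So for fixed stakes and key,

$$\mathbb E[(\bar gD)^2\mid\mathcal H_t,\xi,\chi]\le CN, \tag{6}$$

and $|D|\le H/5$ except with probability $Ce^{-cN}$. If $k\ge L$, there are at most $16$ choices of stakes and key. If $k<L$, apply the bound with zero stakes to the four keys. The actual stakes affect at most $2K$ particles, and so change $D$ by $o(N)$. This proves the claim about regularity.

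In a regular generation, only light particles of colour $\chi=(\chi_1,\chi_2)$ can have offspring. Hence $z_{1:m}=z(\chi_1)$, $z_0=\chi_2$ solves the equations in the next Step 1.

Condition on sizes, names and key, with $H\le N/100$, and fix any other candidate solution. Each light particle, independently, has colour $\chi$ and violates the candidate's equation with probability at least $1/8$. In a regular generation such a particle has $p_i\ge0.24$. By negative association, the probability that the generation is regular and none of these particles has offspring is at most

$$(1-0.24/8)^{0.99N}\le e^{-0.029N}.$$

There are at most $2^{m+1}\le2e^{0.014N}$ candidates. So the solution is unique except with probability $Ce^{-cN}$.

It remains to decode. If $k<L$, the prefixes identify every label. If $k\ge L$, every heavy particle is a parent, so the list can be matched to them. A light parent has label $u_{-1}+\chi_1$, and $\chi_1$ is the first bit of the message. □

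**Lemma 5.** *Let $A$ be an $\mathcal H_t$-measurable set of particles of generation $t$, and let $A'$ be the set of their children. Then*

$$\bar g_tV(A')=\sum_{i\in A}f_i(1+\lambda\zeta_i)+\mathcal E(A),$$

*where*

$$\mathbb E[\mathcal E(A)\mid\mathcal H_t]=0,\qquad \mathbb E[\mathcal E(A)^2\mid\mathcal H_t,\xi]\le C|A|,\qquad \big|\mathbb E[\mathcal E(A)\mid\mathcal H_t,\xi]\big|\le C|A|N^{-1/2}.$$

*Proof.* We have $V(A')=\sum_{i\in A}\nu_if(X^{(i)})$. By Lemma 3, the conditional mean of $\bar g_tV(A')$ is $\sum_{i\in A}\mathbb E[g^{(i)}f(X^{(i)})\mid\mathcal H_t]=V(A)$. This gives the first claim.

Let $Y_i=\bar g\,p_if(X^{(i)})$ for light $i$, and $Y_i=g^{(i)}f(X^{(i)})$ for heavy $i$. Given $\mathcal H_t,\xi,\chi$, the mean of $Y_i$ is $f_i(1+\lambda\zeta_i)$, and $\sum_{i\in A}Y_i$ has variance at most $C|A|$. In a regular generation,

$$\bar gV(A')-\sum_{i\in A}Y_i=\bar g\sum_{i\in A}(\nu_i-p_i)f(X^{(i)})-\frac{\bar gD}H\sum_{i\in A\text{ heavy}}f(X^{(i)}).$$

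The first term is centred. It has second moment at most $C|A|$, since the covariances are non-positive. By (6), the second term has second moment at most $C|A|^2/N$. In an irregular generation the left-hand side is at most $C|A|$ in absolute value, and this case has probability at most $CN^{-8}$. □

## 5 Genealogies

### 5.1 One cycle of the clock

Suppose that the clock is $0$ in generation $t_0\ge1$, and that $t_0+2L\le T$. In this subsection all probabilities are conditional on $\mathcal H_{t_0}$. Time $k$ means generation $t_0+k$, and $\mathbb E_k$ conditions on $\mathcal H_{t_0+k}$. Particles $1,\dots,K$ at time $0$ are the *founders*, and the descendants of a founder form its *family*.

For a set $A$ of particles, let $A_k$ be its descendants at time $k$, and define

$$\Gamma_k=\bar g_{t_0}\cdots\bar g_{t_0+k-1},\qquad U_k(A)=\Gamma_kV(A_k).$$

By Lemma 5, $U_k(A)$ is a martingale. Write $W_k$ for this process when $A$ is the whole population, $S_k$ when $A$ is the set of all founders, and $U_k(j)$ for founder $j$. By (3), the conditional density of $\tilde{\mathbb P}$ on $\mathcal H_{t_0+2L}$ is $W_{2L}/W_0$.

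Let $\sigma$ be the first $k\le2L$ at which one of the following occurs, with $\sigma=\infty$ if none does:

1. $k\geq1$ and the previous record is not recovered;
2. $\Gamma_k>100$;
3. $k<L$ and the founders have more than $2K$ descendants.

Before $\sigma\wedge L$, the nonzero classes are exactly the families. From time $L$ until $\sigma\wedge 2L$, class $1$ is the family $F$ that has the greatest value at time $L$. On $\{k<\sigma\}$, Lemma 5 gives two estimates.

- **(A)** If $\sum_{i\in A_k}f_i\zeta_i=0$ for all $\xi$, then $\operatorname{Var}_kU_{k+1}(A)\le CU_k(A)$.
- **(B)** If the members of $A_k$ share a stake $\zeta$ with $\mathbb E_k[\zeta^2]\ge1/64$, then $\mathbb E_k\sqrt{U_{k+1}(A)}\le(1-\gamma)\sqrt{U_k(A)}$.

For (B), apply Jensen's inequality given $\xi$, and use $\sqrt{1+x}\le1+x/2-x^2/16$ for $|x|\le1$. The resulting factor is at most $1-\lambda^2/1024+CN^{-1/2}\le1-\gamma$. Note also that $(1-\gamma)^L\le N^{-3}$.

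**Lemma 6.** *Let $\Psi_k=\sum_{j=1}^K\sqrt{U_k(j)}$. For large $N$,*

$$\mathbb E[\Psi_k;\,k\le\sigma]\le2K(1-\gamma)^k+3\sqrt K,\qquad 0\le k\le2L. \tag{7}$$

*Moreover $\mathbb P(\sigma<\infty)\le0.011$, and the event*

$$\mathcal A=\{\sigma>L,\ \ U_L(F)\ge K/1200,\ \ 0.9N\le W_L\le1.1N\}$$

*has probability at least $0.88$.*

*Proof.* For $k<\sigma\wedge L$, estimate (B) applies to every family except at most one, namely a family with share above $1/2$. For that family, $\sqrt{U_k(j)}$ is still a supermartingale and is at most $\sqrt{S_k}$. Thus

$$\mathbb E_k\Psi_{k+1}\le(1-\gamma)\Psi_k+\gamma\sqrt{S_k}.$$

Since $\Psi_0\le2K$ and $\mathbb E\sqrt{S_k}\le2\sqrt K$, induction gives the bound $2K(1-\gamma)^k+2\sqrt K$ for $k\le L$. At $k=L$ this is at most $3\sqrt K$. As $\Psi$ is a supermartingale, (7) follows.

Estimate (A) applies to $S$ and $W$ before $\sigma\wedge L$. Their stopped variances are therefore at most $CLK$ and $CLN$. By Doob's inequality, with probability $1-o(1)$,

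$$0.9K\le S_k\le1.1K\quad\text{and}\quad0.9N\le W_k\le1.1N\qquad\text{for all }k\le\sigma\wedge L. \tag{8}$$

On this event the founders have at most $1.3K$ descendants at those times, so condition 3 does not trigger $\sigma$. Condition 1 has probability $o(1)$, by Lemma 4. Since $W_k\ge(1-\theta)N\Gamma_k$, the maximal inequality bounds the probability of condition 2 by $0.0101$.

Finally, $\mathbb P(\sigma\ge L,\ \Psi_L>30\sqrt K)\le0.1$. We always have $S_L\le\Psi_L\sqrt{U_L(F)}$. Together with (8) and $\Psi_L\le30\sqrt K$, this gives $U_L(F)\ge K/1200$. □

Call it a *sweep* if $\sigma=\infty$ and all particles at time $2L$ descend from one founder.

**Lemma 7.** *Let $N$ be large. In Model I,*

$$\mathbb P(\text{sweep},\ W_{2L}\ge K/2400)\ge3/4.$$

*In both models, a sweep has probability at least $c/\log N$ under both $\mathbb P$ and $\tilde{\mathbb P}$.*

*Proof.* Condition on $\mathcal H_{t_0+L}$ and suppose that $\mathcal A$ holds. Let $F^c$ denote the particles outside $F$ at time $L$.

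*Model I.* The family $F$ has stake zero. By (A) and Chebyshev's inequality, $U_{2L\wedge\sigma}(F)\ge K/2400$ except with probability $CL/K$. By (B),

$$\mathbb E_L\big[\sqrt{U_{2L}(F^c)};\,2L\le\sigma\big]\le N^{-3}\sqrt{1.1N}.$$

Hence the event that $\sigma=\infty$ and $U_{2L}(F^c)\ge N^{-2}$ has probability $o(1)$.

If $F^c$ has a descendant at time $2L$, then $U_{2L}(F^c)\ge U_{2L}(F)/(2N)$. This exceeds $N^{-2}$ when $U_{2L}(F)\ge K/2400$. The event in the statement therefore has probability at least $0.88-0.011-o(1)$. On that event $W_{2L}/W_0\ge c/\log N$, which gives the bound under $\tilde{\mathbb P}$.

*Model II.* Here $V(A)=|A|$ and $W_k=N\Gamma_k$. Given $\mathcal H_t$, the $g_t^{(i)}$ are independent, have mean one and are at most $100$. Hence

$$\mathbb E[\bar g_t\mid\mathcal H_t]=1,\qquad\mathbb E[\bar g_t^2\mid\mathcal H_t]\le1+100/N. \tag{9}$$

By Doob's inequality and Lemma 4, except with probability $CL/N$, we have $\sigma=\infty$ and $\Gamma_k\in[1/2,2]$ for $L\le k\le2L$.

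At each step, (B) applies to the smaller of the two classes. So the square root of $\min\{U_k(F),U_k(F^c)\}$ contracts in mean by the factor $1-\gamma$. If both classes are alive at time $2L$, this minimum is at least $\Gamma_{2L}$. After enlarging $C$, we may therefore also assume that one class is extinct at time $2L$.

Since $U_{2L\wedge\sigma}(F)\le10^4N$, optional stopping gives

$$\frac K{1200}\le U_L(F)\le10^4N\Big\{\mathbb P\big(\text{sweep},\ \Gamma_{2L}\ge\tfrac12\,\big|\,\mathcal H_{t_0+L}\big)+\frac{CL}N\Big\}.$$

The probability on the right is thus at least $c/\log N$. On that event $W_{2L}/W_0\ge1/2$, so the claim holds under both laws. □

### 5.2 Standard and conditional SMC genealogies

**Theorem 2.** *Use Algorithm 1. For all large $N$ and all $1\le r\le T$:*

*(a) in Model I, $\mathbb P(\mathcal T_N>r)\le2\exp(-cr/\log N)$;*

*(b) in both models, $\mathbb P(\mathcal T_N>r)$ and $\tilde{\mathbb P}(\mathcal T_N>r)$ are at most $2\exp(-cr/(\log N)^2)$;*

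*(c) in Model II, $\operatorname{Var}(\hat Z/Z)\le(1+100/N)^T-1$.*

*Proof.* Let $t\ge1$ with $t+4L\le T$, and condition on $\mathcal H_t$. By Lemma 4 and (P2), under either law the clock advances correctly for $2L$ steps with probability $1-o(1)$. It then shows $0$ before generation $t+2L$.

By Lemma 7, a sweep is completed by generation $t+4L$ with conditional probability at least $p$. Here $p=1/2$ in case (a) and $p=c/\log N$ in case (b).

Starting from generation $T-r+1$, there are $\lfloor(r-1)/4L\rfloor$ successive blocks of $4L$ steps. A sweep in any of them implies $\mathcal T_N\le r$. The probability that there is none is at most

$$(1-p)^{\lfloor(r-1)/4L\rfloor}\le2e^{-pr/4L}.$$

This proves (a) and (b). Part (c) follows from (9). □

**Sanity check:** In both models the standing assumption, (1) and the third moment condition all hold. In a regular generation the counts lie in $\{0,1,88,89\}$ and $c_N(t)$ has order $1/N$. The clock built from $c_N$ therefore predicts coalescence after order $N$ generations. On that clock the whole population coalesces instantly in the limit.

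**Remark 2.** By (2),

$$\mathbb P(\mathcal T_2\le r)\le\mathbb P(\hat Z<Z/2)+2\,\tilde{\mathbb P}(\mathcal T_2\le r).$$

So the bound $(\log N)^2$ of Theorem 1(b) also applies to standard SMC whenever $\hat Z/Z\to1$ in probability. Model II, with $(\log N)^2\ll T\ll N$, shows that it is sharp in that class too.

**Remark 3.** A particle Gibbs step can change the initial state only if $\mathcal T_N>T$. In Model II, at stationarity and for large $N$, this has probability at most $2\exp(-cT/(\log N)^2)$. Keeping it bounded away from zero requires $\log N$ to be at least of order $\sqrt T$. Yet $N$ proportional to $T$ already bounds the variance of $\hat Z/Z$. With multinomial resampling, that many particles also suffice for particle Gibbs under (1) (Andrieu et al., 2018).

### 5.3 Multiple mergers

**Theorem 3.** *Run standard SMC in Model I with Algorithm 1 and horizon $T=1+2L\lceil N^2/2L\rceil$. There is a fixed $n$ such that, for all large $N$, with probability at least $1/2$ the number of ancestors of $n$ uniformly sampled terminal particles omits one of the values $1,\dots,n$.*

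*Consequently, no time change, deterministic or random, makes this genealogy converge to Kingman's $n$-coalescent in the sense of finite-dimensional distributions.*

*Proof.* Every particle of generation $0$ has one child. In generation $1$, the equations of Step 1 have a solution with probability at most $2^{m+1}(51/101)^N=o(1)$. So the clock starts at $0$. By Lemma 4, it is also $0$ at $t_0=T-2L$ with probability $1-o(1)$. We use the notation of Section 5.1 for this last cycle.

Fix a depth $d$. For $d\le k\le2L$, define

$$\Theta_k=\sum_{j=1}^K\ \sum_{i}\frac{U_k(\{i\})^2}{U_k(j)},$$

where $i$ runs over the members of family $j$ at time $d$, and extinct families contribute zero.

Consider one living family at a time $k<\sigma$. Write $U=U_k(j)$, $U_i=U_k(\{i\})$ and $\pi_i=U_i/U$, and use primes for time $k+1$. Then

$$\sum_i\frac{(U_i')^2}{U'}=\sum_i\big(2\pi_iU_i'-\pi_i^2U'\big)+\sum_i\frac{(U_i'-\pi_iU')^2}{U'} .$$

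The first sum has conditional mean $\sum_iU_i^2/U$.

All members of the family share a stake, so the stake cancels in $U_i'-\pi_iU'$. Lemma 5 therefore gives

$$\sum_i\mathbb E_k(U_i'-\pi_iU')^2\le C\Gamma_kU .$$

By Chebyshev's inequality, it also shows that $U'<U/2$ with conditional probability at most $C\Gamma_k/U$. On that event the second sum, which equals $U'\sum_i(\pi_i'-\pi_i)^2$, is at most $U$. Splitting on this event, the second sum has conditional mean at most $C\Gamma_k$.

For $k\le\sigma$ we have $\Gamma_k\le10^4$, and a living family has $U\ge(1-\theta)\Gamma_k$. Hence $\Gamma_k\le C\sqrt U$. It follows that $\Theta_d\le C\Psi_d$ on $\{d\le\sigma\}$, and that $\mathbb E_k\Theta_{k+1}\le\Theta_k+C\Psi_k$ on $\{k<\sigma\}$. By (7),

$$\mathbb E[\Theta_{2L};\,2L\le\sigma]\le CK(1-\gamma)^d+CL\sqrt K .$$

On the event $\{\text{sweep},\ W_{2L}\ge K/2400\}$, two sampled particles have the same ancestor at time $d$ with conditional probability at most $2\Theta_{2L}/W_{2L}\le C\Theta_{2L}/K$.

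Take $n=d+2$. By Lemma 7, with probability at least

$$\tfrac34-Cn^2\big\{(1-\gamma)^d+L/\sqrt K\big\}-o(1),$$

the sample has $n$ distinct ancestors at time $d$ and a single ancestor at time $0$. For $d$ large and fixed, this exceeds $1/2$ for all large $N$. Only $d-1$ generations lie strictly between those two times. So the number of ancestors takes at most $d+1=n-1$ values.

Kingman's $n$-coalescent, observed on a suitable finite set of times, shows all $n$ block counts with probability greater than $3/4$. Under any time change, our genealogy does so with probability at most $1/2$. □
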